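# A SHORT PROOF OF THE ITERATION BOUNDS FOR A PARAMETRIC TRIGONOMETRIC KERNEL FUNCTION FOR $P_*(\kappa)$-LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Tao, El Ghami, Cai and Wang studied interior-point methods for $P_*(\kappa)$-linear complementarity problems based on a two-parameter kernel function with a trigonometric barrier term. For fixed kernel parameters, a strictly feasible starting point near the central path and a proximity threshold of at least one, their large- and small-update methods need $O((1+2\kappa)n^{2/3}\log\frac n\varepsilon)$ and $O((1+2\kappa)\sqrt n\log\frac n\varepsilon)$ iterations, respectively. We give a short, self-contained proof of both bounds. It covers their algorithm, their default step size and their whole parameter range. The proof treats an inner iteration as a gradient step with a small error. It uses neither convexity nor exponential convexity of the kernel function, and no third derivative.

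**Key words:** *interior-point methods, $P_*(\kappa)$-linear complementarity problems, kernel function, inexact gradient step, polynomial complexity*

**Mathematics Subject Classification:** *90C33, 90C51*

## 1 Introduction

The linear complementarity problem (LCP) with data $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$ asks for vectors $x,s\in\mathbf R^n$ with

$$s=Mx+q,\qquad xs=0,\qquad (x,s)\ge0,$$

the product $xs$ being taken coordinatewise. We assume that $M$ is a $P_*(\kappa)$-matrix for some $\kappa\ge0$, in the sense of Kojima et al. [5]:

$$y^TMy\ge-4\kappa\sum_{i:\ y_i(My)_i>0}y_i(My)_i,\qquad\forall y\in\mathbf R^n.\tag{1.1}$$

Peng et al. [9] developed interior-point methods (IPMs) whose search directions come from self-regular kernel functions. Bai et al. [2] introduced eligible kernel functions for linear optimization, and Amini and Peyghami [1] gave a simplified analysis of another family in that setting. Unified treatments for $P_*(\kappa)$-LCPs are due to Lesaja and Roos [6] and to El Ghami and Steihaug [4]. Recently, Ma et al. [8] gave a simple analysis of a short-step Newton method for these problems, and also obtained a bound with a better dependence on $\kappa$. Their search direction differs from the one considered here.

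Trigonometric barrier terms were used by El Ghami et al. [3] and Peyghami et al. [10]. Generalizing the function of [10], Li et al. [7] proposed

$$\psi(t)=\frac{t^2-1}2-\log t+\lambda\tan^2h(t),\qquad h(t)=\frac{\pi u(1-t)}{t+2u},\qquad t>0,\tag{1.2}$$

with

$$0<u\le\frac13,\qquad 0<\lambda\le\frac{(1+2u)^3}{4\pi u(10\pi^2u^2-3\pi u+3)}.\tag{1.3}$$

Their main results [7, Theorems 4.8 and 4.9] are the two bounds quoted in the abstract. The proof of the small-update bound is left to the reader there.

The analysis in [7] follows the scheme of [2]. Exponential convexity gives a convex majorant of the barrier function along the search direction. The condition $\psi'''<0$ and the inverse function of $-\psi'/2$ then give a step size. Most of the effort goes into checking the hypotheses of this scheme for (1.2). The unified results of [4] [6] do not remove that task, because they assume conditions of the same kind.

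The aim of this paper is to prove the same bounds without that scheme. After an inner iteration, the scaled iterate is the geometric mean of two vectors whose arithmetic mean is an exact gradient step for the barrier function. The two means differ by a second-order term, so Taylor's formula gives the required decrease. All the trigonometric estimates needed follow from $1-\frac2\pi|h|\le\cos h\le\frac\pi2-h$. Table 1 compares the two proofs.

| Part of the proof | In [7] | In this paper |
|---|---|---|
| Kernel function | $\psi''>1$, $t\psi''\pm\psi'>0$ and $\psi'''<0$, by ten cases with polynomials of degree up to six | One two-sided bound on $(\tan h)'$ |
| Inner iteration | Convex majorant, inverse function and imported step-size lemmas | Taylor's formula and completing a square |
| Update of $\mu$ | A further polynomial estimate, with the small-update case omitted | One estimate for both methods |

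Table 1. The ingredients of the two proofs

Several ingredients are standard, and we reprove them for completeness. Lemma 3.1 goes back to [5]. From [2] [9] come the view of the search direction as a steepest descent direction in the scaled space, the bound on the smallest scaled coordinate by means of the gradient, and the counting of iterations by a power of the barrier function. The treatment of gradient steps with relative error is classical; see Polyak [11]. Our contribution is the direct use of that treatment in Lemma 4.2, together with the estimates of Section 2.

Section 2 contains the estimates for the kernel function, and Section 3 describes the algorithm. The iteration bounds are proved in Section 4. Section 5 concludes.

We write $e$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm and $v_{\min}$ for the least coordinate of $v$. Products, quotients and square roots of vectors are coordinatewise. Throughout, $k:=1+2\kappa$.

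## 2 The parametric kernel function

Put

$$b:=\frac{\pi u}{1+2u},\qquad \eta:=\lambda b^2.$$

From now on we assume only that

$$0<u\le\frac12,\qquad 0<\eta\le\frac1{16}.\tag{2.1}$$

In particular $b\le\pi/4<1$. The range (2.1) contains (1.3). Indeed, with $w=\pi u$ we have $10w^2-3w+3=7w+10(w-\frac12)^2+\frac12>7w$, so (1.3) gives

$$\eta\le\frac{(1+2u)w}{4(10w^2-3w+3)}<\frac5{84}<\frac1{16}.$$

For $t>0$ we write $T=T(t):=\tan h(t)$ and $m:=\min\{1,t\}$. Note that $|h|<\pi/2$, and

$$h'=-\frac{\pi u(1+2u)}{(t+2u)^2},\qquad h''=-\frac{2h'}{t+2u}.$$

**Lemma 2.1.** *For $t>0$,*

$$\frac{4b}{\pi^2t^2}\le-T'(t)\le\frac b{m^2}.$$

*Proof.* Multiplying $1-\frac2\pi|h|\le\cos h\le\frac\pi2-h$ by $t+2u$ gives

$$(1+2u)m\le t+2u-2u|1-t|\le(t+2u)\cos h\le\frac\pi2(1+2u)t.$$

Here the first inequality is an equality for $t\le1$, and follows from $2u\le1$ for $t\ge1$. Now use

$$-T'=-\frac{h'}{\cos^2h}=b\left(\frac{1+2u}{(t+2u)\cos h}\right)^2.\qquad\square$$

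Since $T(1)=0$, integration shows that $T$ has the sign of $1-t$, and that

$$|T(t)|\le\frac{b|t-1|}m\le b\left|t-\frac1t\right|\quad(t>0),\qquad T(t)\ge\frac{4b(1-t)}{\pi^2t}\quad(0<t\le1).\tag{2.2}$$

**Lemma 2.2.** *For $t>0$,*

$$\tfrac12(t-1)^2\le\psi(t)\le\left(t-\frac1t\right)^2\le\psi'(t)^2,\tag{2.3}$$

$$-\psi'(t)\ge\frac{\eta(1-t)}{4t^3}\quad\text{if }t\le1,\tag{2.4}$$

$$\psi''(t)\le\frac2{m^2}+\frac{10\eta}{m^4}.\tag{2.5}$$

*Proof.* The inequality $\log a\le a-1$, applied to $a=t$ and to $a=t^{-2}$, gives

$$\tfrac12(t-1)^2\le\frac{t^2-1}2-\log t\le\tfrac12\left(t-\frac1t\right)^2.$$

By (2.2), $0\le\lambda T^2\le\eta(t-1/t)^2$. This proves the first two inequalities of (2.3).

In $\psi'=(t-1/t)+2\lambda TT'$, both summands have the sign of $t-1$. This proves the last inequality of (2.3). For $t\le1$, Lemma 2.1 and (2.2) also give

$$-\psi'(t)\ge-2\lambda TT'\ge\frac{32\eta(1-t)}{\pi^4t^3},$$

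and (2.4) follows because $\pi^4<128$.

Finally, differentiating $T'=h'/\cos^2h$ yields $TT''=2T'^2\sin^2h-2TT'/(t+2u)$. Hence

$$\psi''=1+\frac1{t^2}+\lambda\left((2+4\sin^2h)T'^2-\frac{4TT'}{t+2u}\right).$$

We have $0<-T'\le b/m^2$, $T\le b/m$ and $t+2u\ge m$. So the factor multiplying $\lambda$ is at most $10b^2/m^4$, which proves (2.5). $\square$

For a positive vector $v$, define the barrier function and the proximity measure by

$$\Psi(v):=\sum_{i=1}^n\psi(v_i),\qquad\delta=\delta(v):=\tfrac12\|\nabla\Psi(v)\|.$$

Summing (2.3) gives

$$\tfrac12\|v-e\|^2\le\Psi(v)\le4\delta^2.\tag{2.6}$$

**Lemma 2.3.** *For $v>0$ and $0<\theta<1$,*

$$\Psi\left(\frac v{\sqrt{1-\theta}}\right)\le\frac{16\Psi(v)+8n\theta^2}{1-\theta}.$$

*Proof.* Let $\beta=1/\sqrt{1-\theta}$ and $t>0$. If $\beta t\le1$, then $\psi(\beta t)\le\psi(t)$ by (2.4). If $\beta t>1$, then (2.3) and $0\le1-\sqrt{1-\theta}\le\theta$ give

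$$\psi(\beta t)\le4(\beta t-1)^2=4\beta^2\left((t-1)+(1-\sqrt{1-\theta})\right)^2\le8\beta^2\left(2\psi(t)+\theta^2\right).$$

Thus the last expression bounds $\psi(\beta t)$ in both cases. Sum over the coordinates of $v$. $\square$

## 3 The kernel-based IPMs for $P_*(\kappa)$-LCPs

### 3.1 The central path and the search directions

A pair $(x,s)$ is strictly feasible if $s=Mx+q$ and $x,s>0$. For such a pair and $\mu>0$, put $v:=\sqrt{xs/\mu}$. The pair is the point of the central path with parameter $\mu$ when $v=e$, that is, when $\Psi(v)=0$.

The search direction of [7] is defined by

$$\Delta s=M\Delta x,\qquad d_x+d_s=-\nabla\Psi(v),\qquad\text{where } d_x:=\frac{v\Delta x}x,\quad d_s:=\frac{v\Delta s}s.\tag{3.1}$$

**Lemma 3.1.** *The system (3.1) has a unique solution, and $\|d_x\|^2+\|d_s\|^2\le4k\delta^2$.*

*Proof.* Whenever $\Delta s=M\Delta x$, we have $d_xd_s=\Delta x(M\Delta x)/\mu$. By (1.1) and $4(d_x)_i(d_s)_i\le(d_x+d_s)_i^2$, it follows that $d_x^Td_s\ge-\kappa\|d_x+d_s\|^2$. Therefore

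$$\|d_x\|^2+\|d_s\|^2\le k\|d_x+d_s\|^2.$$

In particular, the homogeneous version of the square linear system (3.1) has only the zero solution. Both claims follow. $\square$

### 3.2 The generic algorithm

The algorithm is given in Figure 1. An inner iteration is one pass through the inner loop. The start $x^0=s^0=e$ assumed in [7] is a special case of our input. The condition $\tau\ge1$ is also used in the analysis of [7]; see Remark 4.7.

> **Input:** $\tau\ge1$, $0<\varepsilon<n$, $0<\theta<1$, and a strictly feasible $(x^0,s^0)$ with $\Psi(\sqrt{x^0s^0})\le\tau$.
>
> $(x,s):=(x^0,s^0)$; $\mu:=1$;
>
> **while** $n\mu\ge\varepsilon$ **do**
>
> $\qquad\mu:=(1-\theta)\mu$;
>
> $\qquad$**while** $\Psi(v)>\tau$ **do**
>
> $\qquad\qquad$solve (3.1) and compute $\tilde\alpha$ from (4.1);
>
> $\qquad\qquad(x,s):=(x,s)+\tilde\alpha(\Delta x,\Delta s)$.

Figure 1: Algorithm

## 4 The analysis and the complexity of the algorithms

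### 4.1 The default step size

Fix any constant $C\ge200\eta^{-2/3}$, and let

$$\tilde\alpha:=\frac1{kC\delta^{4/3}}.\tag{4.1}$$

The default step size [7, (4.9)] has this form. In our notation, with $R:=(2b/\eta)^{1/3}$, its constant [7, (5.6)] is

$$C(\lambda,u)=2^{4/3}\left(1+\frac{9\pi^4}{16b^2}(1+R)^2+\frac{\pi^2}{ub^2}+\frac{\lambda\pi^4}{8b^2}(3R^4+R^2+1)\right).$$

This is an admissible choice of $C$, since $b<1$ and

$$C(\lambda,u)>2^{4/3}\frac{9\pi^4}{16b^2}R^2=\frac{9\pi^4}4b^{-4/3}\eta^{-2/3}>200\eta^{-2/3}.$$

**Lemma 4.1.** *Let $\Psi(v)\ge1$. Then $\alpha=\tilde\alpha$ and $\omega=\frac19(\eta/\delta)^{1/3}$ satisfy*

$$v_{\min}\ge4\omega,\qquad2k\alpha\delta\le\omega,\qquad\alpha\psi''(t)\le2\quad\text{for all }t\ge3\omega.\tag{4.2}$$

*Proof.* By (2.6), $\delta\ge\frac12$. With (2.1) this gives $\omega\le\frac1{18}$. Also $\eta^{1/3}\le\frac25$.

If $0<t\le4\omega$, then $t<\frac14$, and (2.4) gives

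$$-\psi'(t)\ge\frac{3\eta}{16(4\omega)^3}=\frac{2187}{1024}\delta>2\delta.$$

Since $|\psi'(v_i)|\le2\delta$ for every $i$, the first inequality follows. The second holds because

$$2k\tilde\alpha\delta\le\frac{\eta^{2/3}}{100\,\delta^{1/3}}=\frac{9\eta^{1/3}}{100}\,\omega\le\omega.$$

If $t\ge3\omega$, then $1/m\le3(\delta/\eta)^{1/3}$. Using (2.5) and $\tilde\alpha\le\eta^{2/3}/(200\,\delta^{4/3})$, we obtain

$$\tilde\alpha\psi''(t)\le\frac{18\,\delta^{-2/3}+810\,\eta^{1/3}}{200}\le\frac{36+324}{200}<2.\qquad\square$$

### 4.2 The decrease of $\Psi(v)$ during an inner iteration

The next lemma is the main step. Apart from (4.2), it uses only that $\psi$ is twice continuously differentiable.

**Lemma 4.2.** *Let $(x,s)$ be strictly feasible, and let $\alpha,\omega>0$ satisfy (4.2). Then $(x_+,s_+):=(x,s)+\alpha(\Delta x,\Delta s)$ is strictly feasible, and $v_+:=\sqrt{x_+s_+/\mu}$ satisfies*

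$$\Psi(v_+)\le\Psi(v)-\frac{35}{36}\alpha\delta^2.$$

*Proof.* Put $g=\nabla\Psi(v)$, $y=v+\alpha d_x$ and $z=v+\alpha d_s$. By Lemma 3.1, both $\alpha\|d_x\|$ and $\alpha\|d_s\|$ are at most $2\sqrt k\,\alpha\delta\le\omega$. Hence $y,z\ge3\omega e$. It follows that $x_+=xy/v$ and $s_+=sz/v$ are positive, and that $v_+=\sqrt{yz}\ge3\omega e$. Moreover $s_+=Mx_++q$ by (3.1).

Comparing the geometric and arithmetic means of $y$ and $z$ gives

$$v_+=\frac{y+z}2-r=v-\frac\alpha2g-r,\qquad r:=\tfrac12\left(\sqrt y-\sqrt z\right)^2\ge0.\tag{4.3}$$

By Lemma 3.1 and (4.2), the error $r$ satisfies

$$\|r\|\le\sum_{i=1}^n\frac{\alpha^2(d_x-d_s)_i^2}{2(\sqrt{y_i}+\sqrt{z_i})^2}\le\frac{\alpha^2(\|d_x\|^2+\|d_s\|^2)}{12\omega}\le\frac{k\alpha^2\delta^2}{3\omega}\le\frac{\alpha\delta}6.$$

On the segment from $v$ to $v_+$ all coordinates are at least $3\omega$. So the Hessian of $\Psi$, which is diagonal, has entries at most $2/\alpha$ there. With $p=v_+-v$, Taylor's formula and (4.3) give

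$$\Psi(v_+)-\Psi(v)\le g^Tp+\frac{\|p\|^2}\alpha=\frac1\alpha\left\|p+\frac\alpha2g\right\|^2-\frac\alpha4\|g\|^2=\frac{\|r\|^2}\alpha-\alpha\delta^2\le-\frac{35}{36}\alpha\delta^2.\qquad\square$$

**Corollary 4.3.** *If $\Psi(v)\ge1$, then the step of size $\tilde\alpha$ preserves strict feasibility, and*

$$\Psi(v_+)^{2/3}\le\Psi(v)^{2/3}-\frac1{3kC}.$$

*Proof.* Lemmas 4.1 and 4.2 give strict feasibility. Together with (2.6), they also give

$$\Psi(v)-\Psi(v_+)\ge\frac{35\,\delta^{2/3}}{36\,kC}\ge\frac{35}{36\sqrt[3]4}\cdot\frac{\Psi(v)^{1/3}}{kC}\ge\frac{\Psi(v)^{1/3}}{2kC}.$$

By concavity of $a\mapsto a^{2/3}$, we have $\Psi(v)^{2/3}-\Psi(v_+)^{2/3}\ge\frac23\Psi(v)^{-1/3}\left(\Psi(v)-\Psi(v_+)\right)$. The claim follows. $\square$

### 4.3 The iteration bounds for large- and small-update methods

**Theorem 4.4.** *Let $M$ be a $P_*(\kappa)$-matrix, let $\lambda,u$ satisfy (2.1), and let $C\ge200\eta^{-2/3}$. In particular, one may take any $\lambda,u$ in (1.3) and $C=C(\lambda,u)$. For every input as in Figure 1, the algorithm stops after at most*

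$$3(1+2\kappa)C\left(\frac{16\tau+8n\theta^2}{1-\theta}\right)^{2/3}\left\lceil\frac1\theta\log\frac n\varepsilon\right\rceil\tag{4.4}$$

*inner iterations. Its output is strictly feasible and satisfies $n\mu<\varepsilon$, $\Psi(v)\le\tau$ and $x^Ts<\varepsilon(1+\sqrt{2\tau/n})^2$.*

*Proof.* Before each update of $\mu$ we have $\Psi(v)\le\tau$. The update divides $v$ by $\sqrt{1-\theta}$, so by Lemma 2.3 it leaves

$$\Psi(v)\le\Psi_0:=\frac{16\tau+8n\theta^2}{1-\theta}.$$

Each inner iteration starts with $\Psi(v)>\tau\ge1$. By Corollary 4.3, it preserves strict feasibility and lowers the nonnegative quantity $\Psi(v)^{2/3}$ by at least $1/(3kC)$. Thus at most $3kC\Psi_0^{2/3}$ inner iterations follow each update.

After $j\ge1$ updates, $n\mu=n(1-\theta)^j<n\exp(-j\theta)$. So there are at most $\lceil\theta^{-1}\log(n/\varepsilon)\rceil$ updates, which proves (4.4). At termination $n\mu<\varepsilon$ and $\Psi(v)\le\tau$, and (2.6) gives $x^Ts=\mu\|v\|^2\le\mu(\sqrt n+\sqrt{2\tau})^2$. $\square$

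The two main theorems of [7] now follow. In both we keep the hypotheses of Theorem 4.4 and, as in [7], regard $\lambda$, $u$ and $C$ as constants. As usual, $\varepsilon$ is small enough for the ceiling in (4.4) to be absorbed; $\varepsilon\le n/2$ suffices.

**Theorem 4.5.** *If $\theta\in(0,1)$ is fixed and $1\le\tau=O(n)$, then the number of inner iterations is*

$$O\left((1+2\kappa)\,n^{2/3}\log\frac n\varepsilon\right).$$

*Proof.* In (4.4), $\Psi_0=O(n)$ and $1/\theta=O(1)$. $\square$

**Theorem 4.6.** *If $\theta=\Theta(1/\sqrt n)$ and $1\le\tau=O(1)$, then the number of inner iterations is*

$$O\left((1+2\kappa)\sqrt n\log\frac n\varepsilon\right).$$

*Proof.* Here $n\theta^2=O(1)$, so $\Psi_0=O(1)$, while $1/\theta=O(\sqrt n)$. $\square$

**Remark 4.7.** The algorithm in [7] is displayed with $\tau>0$, but its analysis assumes $\Psi(v)\ge1$ at every inner iteration [7, Corollary 2.7 and Appendix C]. For a given $C$, some lower bound on $\tau$ is necessary. To see this, take $n=1$, $M=1$, $q=0$, $\kappa=0$ and $x^0=s^0=1$. After the first update $d_x=-\delta$, so $v+\tilde\alpha d_x=v-\delta^{-1/3}/C$, which is negative for small $\theta$. If $\tau<\Psi(v)$, this step is taken and positivity is lost.

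A threshold $0<\tau<1$ can be used if $C\ge200(\eta\tau)^{-2/3}$. In that case $\bar\delta:=\delta/\sqrt\tau\ge\max\{\delta,\frac12\}$ at every inner iteration, and $\tilde\alpha\le\eta^{2/3}/(200k\bar\delta^{4/3})$. The proof of Lemma 4.1 then gives (4.2) with $\omega=\frac19(\eta/\bar\delta)^{1/3}$, and the remaining arguments are unchanged.

## 5 Conclusions and remarks

We have proved the large- and small-update bounds of [7], with the original search direction and step size, on the parameter range (2.1), which contains the original one. Identity (4.3) reduces an inner iteration to an inexact gradient step. As a result, the three size estimates of Lemma 2.2 replace the sign conditions on the second and third derivatives of the kernel function. We have not tried to optimize the absolute constants in (4.4).

Lemma 4.2 holds for any twice continuously differentiable kernel function, so it may also shorten other kernel-based analyses. A natural question is whether (4.3) has an equally useful counterpart over symmetric cones.
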